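# A SHORT PROOF OF THE ERROR BOUNDS FOR SUBMODULAR FUNCTION MINIMIZATION WITH A DUELING ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a submodular function on $n$ elements from $T$ noisy pairwise comparisons. Sho & Ito (2026) obtained error $O(n^{3/2}/\sqrt T)$ for a linear transfer function and $O(n^{7/5}/T^{2/5})$ for a sigmoid one. They also proved the lower bounds $\Omega(n^{3/2}/\sqrt T)$, when compared sets differ in boundedly many elements, and $\Omega(n/\sqrt T)$ in general. We give short, self-contained proofs of these bounds. In the sigmoid case, a rescaled sum of responses, stopped at a suitable random time, is exactly unbiased. The two upper bounds then share one proof, with no bias analysis, and the sigmoid rate improves to $O(n^{3/2}/\sqrt T)$, which has the dependence on $T$ that Sho and Ito conjectured. All the lower bounds follow from the variance of one martingale.

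## 1 INTRODUCTION

Write $[n]=\{1,\dots,n\}$. A function $f:2^{[n]}\to[0,1]$ is *submodular* if the gain from adding an element to a set never increases as the set grows. In *submodular function minimization* (SFM) with a *dueling oracle*, the values of $f$ are hidden. An algorithm names two sets $S,S'$ and receives a random sign of mean $\rho(f(S)-f(S'))$, where $\rho$ is a known *transfer function*.

Sho & Ito (2026) introduced this problem. Their main result has three parts: an upper bound for linear $\rho$, an upper bound for sigmoid $\rho$, and lower bounds for both. These are their Theorems 3, 4 and 5, in the numbering of the submitted version. We reprove them as Theorems 1, 2 and 3; see Table 1.

Table 1: Expected error after $T$ queries, for a fixed transfer function.

| Transfer function | Linear | Sigmoid |
|---|---|---|
| Upper bound of Sho & Ito | $O(n^{3/2}/\sqrt T)$ | $O(n^{7/5}/T^{2/5})$ |
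| Upper bound proved here | $O(n^{3/2}/\sqrt T)$ | $O(n^{3/2}/\sqrt T)$ |
| Lower bound, sets differing in $O(1)$ elements (both papers) | $\Omega(n^{3/2}/\sqrt T)$ | $\Omega(n^{3/2}/\sqrt T)$ |
| Lower bound, arbitrary queries (both papers) | $\Omega(n/\sqrt T)$ | $\Omega(n/\sqrt T)$ |

We keep the standard framework of stochastic gradient descent (SGD) on the Lovász extension, and replace the two long parts of the original argument.

The first is the sigmoid upper bound, where a subgradient coordinate is a multiple of the log-odds $\log(p/q)$ of a response. The original proof derives the estimator of Firth (1993), finds its bias by a fourth-order Taylor expansion, and balances three error terms. Bias is unavoidable with a fixed number of queries, because every expectation is then a polynomial in $p$. We instead stop after each query with an overall probability $r(\phi)$ that moves from $q$ to $p$ as a parameter $\phi$ varies. The rescaled sum of the responses has mean $r'(\phi)/r(\phi)$, and this integrates to $\log(p/q)$. A union bound then shows that the random number of queries is compatible with a fixed budget $T$.

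The second is the lower bound. The original proof combines Yao's principle, the chain rule for KL divergence, Pinsker's inequality and the Cauchy–Schwarz inequality, with a divergence computation for each transfer function. We follow the posterior probability that an element lies in the minimizer. It is a martingale that moves only when a query involves that element, and then only slightly. Adding its squared increments gives all four lower bounds of Table 1.

Appendix A contains the complete proofs and uses only elementary calculus and probability. Appendix B is not needed for Theorems 1–3. It gives a short analysis of Sho and Ito's own sigmoid algorithm and treats other smooth transfer functions.

### 1.1 Related work

**Subgradient methods for submodular minimization**

Proposition 1 is the greedy inequality of Edmonds (1970), written for the extension of Lovász (1983). Hazan & Kale (2012) combined it with projected gradient descent (Zinkevich, 2003). Ito (2019) applied the method to noisy values, and Sho & Ito (2026) to noisy comparisons. Our descent inequality (3) is the usual one from this line of work, and returning a random iterate is also standard (Ghadimi & Lan, 2013). Fox & Woodruff (2026) study a different model, with exact comparisons and symmetric functions.

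**Unbiased estimation from comparisons**

It is known that sequential sampling allows unbiased estimation of log-odds (DeGroot, 1959; Mendo, 2024). The closest work is that of Chayti et al. (2026), who use this fact for continuous nonconvex optimization from comparisons. They expand the inverse transfer function in a series and, in the sigmoid case, return a signed harmonic number of the length of the first run of equal responses. Their guarantees count queries in expectation.

The idea of removing bias by a random number of duels is therefore not ours. Indeed, their estimator also gives the rate $1/\sqrt T$ when inserted into our Proposition 2. Our estimator needs neither a series expansion nor moment bounds for harmonic numbers. For the sigmoid with parameter $b$, it also saves a factor of order $1+b$ in the error relative to their stated moment bounds. Writing a logarithm of a ratio as an integral along a path is borrowed from path sampling (Gelman & Meng, 1998).

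**Lower bounds for noisy queries**

Our hard instances are those of Sho & Ito (2026), up to an additive constant, and go back to Ito (2019). Treating a hidden vertex of the cube one coordinate at a time is the method of Assouad (1983). Summing squared increments of a posterior martingale is a classical device, used for example in repeated games (Aumann & Maschler, 1995).

## 2 PRELIMINARIES

### 2.1 Submodular functions

Throughout, $f:2^{[n]}\to[0,1]$ satisfies

$$f(Y\cup\{i\})-f(Y)\le f(X\cup\{i\})-f(X)\qquad(X\subseteq Y,\ i\notin Y).\tag{1}$$

We fix a minimizer $S^*$ and write $\chi_S\in\{0,1\}^n$ for the indicator vector of $S$.

### 2.2 Lovász extension

For $w\in[0,1]^n$, let $L_z(w)=\{i: w_i\ge z\}$. The Lovász extension is

$$\hat f(w)=\int_0^1 f(L_z(w))\,dz .$$

In particular, $\hat f(w)\ge f(S^*)$. List the elements by decreasing $w_i$, breaking ties by index. Let $P_i=P_i(w)$ be the set of elements listed before $i$, and put

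$$g_i(w)=f(P_i\cup\{i\})-f(P_i).$$

Submodularity enters only through the following inequality.

**Proposition 1.** *For all $w\in[0,1]^n$ and $S\subseteq[n]$, we have $\hat f(w)-f(S)\le\langle g(w),\,w-\chi_S\rangle$.*

## 3 PROBLEM STATEMENT

The transfer function $\rho:[-1,1]\to[-1,1]$ is odd and strictly increasing. A query $(S,S')$ is answered, using fresh randomness, by $o\in\{\pm1\}$ with

$$\Pr(o=s)=\tfrac12\Big(1+\rho\big(s\,(f(S)-f(S'))\big)\Big),\qquad s=\pm1.\tag{2}$$

An algorithm knows $n$, $T$ and $\rho$. It makes at most $T$ adaptive queries on every run and returns a set $\hat S$. Its error is $E_T=f(\hat S)-f(S^*)\in[0,1]$.

We call an algorithm *$d$-local* if all its queries satisfy $|S\triangle S'|\le d$. Restriction 1 of Sho and Ito is the case $d=O(1)$, and every algorithm is $n$-local. The two transfer functions of interest are:

- **Linear:** $\rho(x)=ax$, with $0<a\le1$.
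- **Sigmoid:** $\rho(x)=\frac{2}{1+e^{-bx}}-1$, with $b>0$.

## 4 LINEAR TRANSFER FUNCTION

We state the algorithm for an arbitrary unbiased estimator, so that Section 5 can use it unchanged.

**Definition 1.** A *$(\sigma,M)$-estimator* for $\rho$ is a randomized procedure that reads a possibly random number $N$ of independent responses of mean $\rho(\theta)$ and returns a number $Z$, such that for every $\theta\in[-1,1]$,

$$\mathbb E[Z]=\theta,\qquad \mathbb E[Z^2]\le\sigma^2,\qquad \mathbb E[N]\le M.$$

Taking $\theta=1$ shows that $\sigma\ge1$.

### 4.1 Algorithm

The algorithm updates one random coordinate at a time. It halts at a random step or at a random query, whichever comes first. It is $1$-local and never exceeds its budget.

**Algorithm 1** Randomly halted SGD

**Input:** $n$, $T$, and a $(\sigma,M)$-estimator.

1. Set $m=\lceil T/M\rceil$, $\eta=\frac1{2\sigma}\sqrt{n/m}$ and $w=(\frac12,\dots,\frac12)$.
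2. Draw $J\in[m]$, $U\in[T]$ and $z\in[0,1]$ uniformly and independently.
3. For $t=1,\dots,J-1$:
   - Draw $i\in[n]$ uniformly.
   - Run the estimator on the pair $(P_i\cup\{i\},P_i)$ to obtain $Z$. If the $U$-th query of the whole run is about to be made, go to line 4 instead.
   - Replace $w_i$ by $w_i-\eta Z$, clipped to $[0,1]$.
4. Return $\hat S=L_z(w)$.

### 4.2 Upper bound

**Proposition 2.** *With any $(\sigma,M)$-estimator, Algorithm 1 satisfies*

$$\mathbb E[E_T]\le\sigma\sqrt{2M}\,\frac{n^{3/2}}{\sqrt T}.$$

**Theorem 1.** *For the linear transfer function, Algorithm 1 with the one-query estimator $Z=o/a$ satisfies*

$$\mathbb E[E_T]\le\frac{\sqrt2\,n^{3/2}}{a\sqrt T}.$$

## 5 SIGMOID TRANSFER FUNCTION

### 5.1 Algorithm

Only the estimator changes.

**Algorithm 2** Stopped sum of responses

1. Draw $\phi\in[0,\pi/2]$ uniformly.
2. Read responses $o_1,o_2,\dots$. After each $+1$, stop with probability $\sin^2\phi$. After each $-1$, stop with probability $\cos^2\phi$.
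3. If $N$ responses were read, return $Z=\dfrac{\pi\sin2\phi}{2b}\,(o_1+\dots+o_N)$.

**Proposition 3.** *For the sigmoid transfer function, Algorithm 2 is a $(\sigma,M)$-estimator with $M=2\cosh(b/2)$ and $\sigma^2=2\pi^2M/b^2$.*

### 5.2 Upper bound

To compare the dependence on $b$, we recall the bound of Sho and Ito. Put $\psi=1/(1+e^{-b})$ and

$$C(b)=\frac{2\psi-1}{24\,b\,\psi^2(1-\psi)^2},\qquad R=\frac{C(b)^{1/5}}{b^{4/5}}\cdot\frac{n^{7/5}}{T^{2/5}}.$$

Their Theorem 4 gives error $O(R)$ for an algorithm that repeats each query $k=(bC(b))^{2/5}(T/n)^{1/5}$ times and averages $T'=T/(nk)$ iterates. It thus presupposes $T'\ge1$.

**Theorem 2.** *For the sigmoid transfer function and all $n$, $T$ and $b$, Algorithm 1 with the estimator of Algorithm 2 satisfies*

$$\mathbb E[E_T]\le\frac{4\pi\cosh(b/2)}{b}\cdot\frac{n^{3/2}}{\sqrt T}.$$

*Moreover, $\mathbb E[E_T]\le6\pi R$ whenever $T'\ge1$.*

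The second assertion recovers the original bound with an absolute constant. For fixed $b$ the first assertion already does so for all $n$ and $T$: since $E_T\le 1$ and $\min\{1,x\}\le x^{4/5}$, it gives $O(n^{6/5}/T^{2/5})$.

## 6 LOWER BOUND

One statement covers both transfer functions and both classes of algorithms.

**Theorem 3.** *Suppose that $\log(1+\rho)$ is $\lambda$-Lipschitz on $[-\frac12,\frac12]$. For all $n,T,d\ge1$ there is a distribution over submodular functions $f:2^{[n]}\to[0,1]$ under which every randomized $d$-local algorithm has*

$$\mathbb E[E_T]\ge\frac3{32}\min\left\{1,\ \frac{n^{3/2}}{\lambda\sqrt{dT}}\right\}.$$

*The hypothesis holds with $\lambda=2a$ in the linear case and $\lambda=b$ in the sigmoid case.*

Taking $d=O(1)$ gives $\Omega(n^{3/2}/\sqrt T)$, and taking $d=n$ gives $\Omega(n/\sqrt T)$. The minimum with $1$ is necessary because $E_T\le1$, and is implicit in the original statement.

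## 7 CONCLUSION AND OPEN QUESTIONS

Both upper bounds come from one SGD estimate, and the lower bounds come from one martingale. For fixed $a$ or $b$, the optimal error of $O(1)$-local algorithms is $\Theta(\min\{1,n^{3/2}/\sqrt T\})$ under either transfer function. Our arguments leave open the gap of $\sqrt n$ for unrestricted algorithms, and the optimal dependence on $b$ when $b$ is large.

## REFERENCES

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296:1021–1024, 1983.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

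M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 30:80–101, 1959.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87, 1970.

D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika*, 80:27–38, 1993.

J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

A. Gelman and X.-L. Meng. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statistical Science*, 13:163–185, 1998.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23:2341–2368, 2013.

E. Hazan and S. Kale. Online submodular minimization. *J. Mach. Learn. Res.*, 13:2903–2922, 2012.

S. Ito. Submodular function minimization with noisy evaluation oracle. In *Neural Information Processing Systems*, 2019.

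L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257, 1983.

L. Mendo. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705, 2024.

K. Sho and S. Ito. Submodular function minimization with dueling oracle. In *International Conference on Learning Representations*, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

# APPENDIX

## A OMITTED PROOFS

**Proof of Proposition 1.** Write $g=g(w)$. By (1) and telescoping along the list,

$$\langle g,\chi_S\rangle\le\sum_{i\in S}\big[f((P_i\cap S)\cup\{i\})-f(P_i\cap S)\big]=f(S)-f(\varnothing).$$

Equality holds for $S=L_z(w)$, since then $P_i\subseteq S$ for every $i\in S$. Integrating this equality over $z$ gives $\langle g,w\rangle=\hat f(w)-f(\varnothing)$. Subtracting the displayed inequality proves the claim. □

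**Proof of Proposition 2.** If $T<M$, the bound exceeds $1$. We may therefore assume $T/M\le m\le2T/M$.

Consider the run that ignores $J$ and $U$ and completes $m$ steps. It is independent of $(J,U,z)$, and the actual run is an initial part of it. Let $w^{(t)}$ be its point at the start of step $t$, and let $N_t$ be the number of queries in that step. Put

$$\Delta_t=\hat f(w^{(t)})-f(S^*)\ge0,\qquad D_t=\mathbb E\|w^{(t)}-\chi_{S^*}\|_2^2 .$$

Clipping does not increase the distance to $\chi_{S^*}$, and $\mathbb E[Z\mid w^{(t)},i]=g_i(w^{(t)})$. Expanding the square and using Proposition 1,

$$D_{t+1}\le D_t-\frac{2\eta}{n}\,\mathbb E\langle g(w^{(t)}),w^{(t)}-\chi_{S^*}\rangle+\eta^2\sigma^2\le D_t-\frac{2\eta}{n}\,\mathbb E[\Delta_t]+\eta^2\sigma^2 .$$

Since $D_1=n/4$, summing gives

$$\sum_{t=1}^m\mathbb E[\Delta_t]\le\frac n{2\eta}\Big(\frac n4+m\eta^2\sigma^2\Big)=\frac{\sigma n^{3/2}\sqrt m}{2}.\tag{3}$$

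The algorithm returns $L_z(w^{(t)})$ for some $t\le m$, and the error of this set, averaged over $z$, is $\Delta_t$. It halts at index $t$ only if $J=t$ or the $U$-th query belongs to step $t$. Given the full run, this has probability at most $1/m+N_t/T$. Using $\Delta_t\ge0$, then $\mathbb E[N_t\mid w^{(t)}]\le M$, and then (3), we obtain

$$\mathbb E[E_T]\le\sum_{t=1}^m\mathbb E\Big[\Big(\frac1m+\frac{N_t}T\Big)\Delta_t\Big]\le\frac{2M}T\sum_{t=1}^m\mathbb E[\Delta_t]\le\sigma\sqrt{2M}\,\frac{n^{3/2}}{\sqrt T}.\qquad\square$$

**Proof of Theorem 1.** Since $\mathbb E[o]=a\theta$, the rule $Z=o/a$ is a $(1/a,1)$-estimator. Apply Proposition 2. □

**Proof of Proposition 3.** Let $p=1/(1+e^{-b\theta})$ be the probability of $+1$, and let $q=1-p$. Given $\phi$, the number $N$ is geometric with parameter

$$r(\phi)=p\sin^2\phi+q\cos^2\phi ,$$

so $\mathbb E[N\mid\phi]=1/r$ and $\mathbb E[N^2\mid\phi]\le2/r^2$. The event $N\ge j$ is decided before $o_j$ is drawn, which gives Wald's identity

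$$\mathbb E[o_1+\dots+o_N\mid\phi]=\sum_{j\ge1}\Pr(N\ge j\mid\phi)\,(p-q)=\frac{p-q}{r}.$$

Since $r'=(p-q)\sin2\phi$,

$$\mathbb E[Z]=\frac1b\int_0^{\pi/2}\frac{r'}{r}\,d\phi=\frac1b\log\frac pq=\theta .$$

The substitution $u=\tan\phi$ gives

$$\mathbb E[N]=\frac2\pi\int_0^{\pi/2}\frac{d\phi}r=\frac2\pi\int_0^\infty\frac{du}{pu^2+q}=\frac1{\sqrt{pq}}=2\cosh\frac{b\theta}2\le M .$$

Finally, $\sin^22\phi\le4\min\{\sin^2\phi,\cos^2\phi\}\le4r$ and $|o_1+\dots+o_N|\le N$. Hence

$$\mathbb E[Z^2]\le\frac{\pi^2}{4b^2}\,\mathbb E\Big[4r\cdot\frac2{r^2}\Big]=\frac{2\pi^2}{b^2}\,\mathbb E[N]\le\sigma^2.\qquad\square$$

**Proof of Theorem 2.** The first bound follows from Propositions 2 and 3, because $\sigma\sqrt{2M}=2\pi M/b$.

The second is a comparison of constants. Put $s=\sinh(b/2)$ and $c=\cosh(b/2)$. The definitions give

$$bC(b)=\tfrac23sc^3,\qquad R=\frac n{b\sqrt{T'}}=\frac{nC(b)}{k^2},\tag{4}$$

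and the first bound equals $4\pi Rc/\sqrt k$. If $k<1$, then $R\ge C(b)\ge\frac13$ and there is nothing to prove. Suppose $k\ge1$. As $T'\ge1$, we have $k^2=bC(b)\sqrt{T'}\ge\frac23s^4$. Thus $c^2=1+s^2\le(1+\sqrt{3/2})\,k\le\frac94k$, as required. □

**Proof of Theorem 3.** On $[-\frac12,\frac12]$, the derivative of $\log(1+\rho(x))$ is $a/(1+ax)\le2a$ in the linear case and $b/(1+e^{bx})\le b$ in the sigmoid case. This proves the last assertion.

Draw $X\subseteq[n]$ uniformly and set

$$f(S)=\delta\,|S\triangle X|,\qquad\delta=\frac12\min\Big\{\frac1n,\ \frac1\lambda\sqrt{\frac n{dT}}\Big\}.$$

This function satisfies (1) with equality, takes values in $[0,\frac12]$, and has minimum $0$. After padding with $(\varnothing,\varnothing)$, the algorithm makes exactly $T$ queries $(S_t,S_t')$. Let $T_i$ count those with $i\in S_t\triangle S_t'$, so that $\sum_iT_i\le dT$.

Fix $i$. Let $\mathcal F_t$ be generated by $X\setminus\{i\}$, the algorithm's random seed, and the first $t$ responses. Then $\mu_t=\Pr(i\in X\mid\mathcal F_t)$ is a martingale with $\mu_0=\frac12$.

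The $t$-th query is determined by $\mathcal F_{t-1}$. Switching the membership of $i$ in $X$ changes $f(S_t)-f(S'_t)$ by $\pm2\delta$ if $i\in S_t\triangle S'_t$, and leaves it unchanged otherwise. By (2) and Bayes' rule, the log-odds $\log\frac{\mu_t}{1-\mu_t}$ therefore move by at most $2\lambda\delta$ in the first case and do not move in the second. The map $y\mapsto1/(1+e^{-y})$ is $\frac14$-Lipschitz, so

$$|\mu_t-\mu_{t-1}|\le\frac{\lambda\delta}2\,\mathbf 1\{i\in S_t\triangle S_t'\}.$$

The output is determined by $\mathcal F_T$. Given $\mathcal F_T$, it is wrong about $i$ with probability $\mu_T$ or $1-\mu_T$, and both are at least $\mu_T(1-\mu_T)=\frac14-(\mu_T-\mu_0)^2$. Martingale increments are orthogonal, so

$$\Pr(i\in\hat S\triangle X)\ge\frac14-\sum_{t=1}^T\mathbb E[(\mu_t-\mu_{t-1})^2]\ge\frac14\big(1-\lambda^2\delta^2\,\mathbb E[T_i]\big).$$

Sum over $i$ and use $\lambda^2\delta^2dT\le n/4$:

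$$\mathbb E[E_T]\ge\frac\delta4\big(n-\lambda^2\delta^2dT\big)\ge\frac{3n\delta}{16}=\frac3{32}\min\Big\{1,\frac{n^{3/2}}{\lambda\sqrt{dT}}\Big\}.\qquad\square$$

## B SUPPLEMENTARY RESULTS

### B.1 The original sigmoid algorithm

Theorem 2 reaches the bound $O(R)$ with a different algorithm from that of Sho and Ito. Theirs also has a short analysis. It starts at $(\frac12,\dots,\frac12)$ and takes $T'$ clipped gradient steps with learning rate $\eta=b/\sqrt{T'}$. It estimates each coordinate of $g$ by

$$Z=\frac1b\log\frac{K+1/2}{k-K+1/2},$$

where $K$ counts the responses $+1$ among $k$ queries. It returns $L_z(\bar w)$, where $\bar w$ is the average of $w^{(1)},\dots,w^{(T')}$ and $z$ is uniform. As in their paper, $k$ and $T'$ are taken to be positive integers.

**Proposition 4.** *This algorithm satisfies $\mathbb E[E_T]\le\big(14+(b+\log8)^2\big)R$.*

The original proof has $\log^2(2k+1)$ in place of the squared term and absorbs it into the $O(\cdot)$. Some factor growing with $b$ is necessary for this particular algorithm. When $n=T'=1$ and $f(S)=|S|$, its error is $\frac12$, whereas $R=1/b$.

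*Proof.* Keep $\theta,p,q$ from the proof of Proposition 3.

*Bias.* Let $F(x)=\mathbb E\log(\mathrm{Bin}(k,x)+\frac12)$, so that $b\,\mathbb E[Z]=F(p)-F(q)$. With $Y\sim1+\mathrm{Bin}(k-1,x)$, differentiation gives $F'(x)=k\,\mathbb E\log\frac{Y+1/2}{Y-1/2}$. For $y\ge1$, the series of $2\operatorname{artanh}\frac1{2y}$ shows that

$$0\le\log\frac{y+1/2}{y-1/2}-\frac1y\le\frac1{3y(4y^2-1)}\le\frac1{y(y+1)(y+2)}.$$

The binomial theorem gives

$$\mathbb E\frac kY=\frac{1-(1-x)^k}x,\qquad\mathbb E\frac k{Y(Y+1)(Y+2)}\le\frac1{k^2x^3}.$$

As $(1-x)^k\le e^{-kx}\le(kx)^{-2}$, it follows that $|F'(x)-1/x|\le1/(k^2x^3)$. Integrating between $q$ and $p$, which lie in $[1-\psi,\psi]$, yields

$$|\mathbb E[Z]-\theta|\le\frac1{bk^2}\int_{1-\psi}^{\psi}\frac{dx}{x^3}=\frac{12\,C(b)}{k^2}.$$

*Second moment.* Put $\gamma=b+\log8$. Then

$$\mathbb E\,e^{b|Z|}\le\mathbb E\Big[\frac{2(k+1)}{K+1}+\frac{2(k+1)}{k-K+1}\Big]\le\frac2p+\frac2q\le e^\gamma .$$

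Since $y^2\le2\gamma^2+2e^{y-\gamma}$ for $y\ge0$, we get $b^2\,\mathbb E[Z^2]\le2\gamma^2+2$.

*Descent.* Apply Proposition 1 at $\bar w$ with $S=L_z(w^{(t)})$, and average over $z$ and $t$. This gives $\hat f(\bar w)\le\frac1{T'}\sum_t\hat f(w^{(t)})$. Now expand the squared distance as in the proof of (3), with all $n$ coordinates updated. Conditionally on $w^{(t)}$, each coordinate of the bias is multiplied by a coordinate of $w^{(t)}-\chi_{S^*}$, which has absolute value at most $1$. Hence, by (4),

$$\mathbb E[E_T]\le\frac n{8\eta T'}+\frac{\eta n(\gamma^2+1)}{b^2}+\frac{12\,nC(b)}{k^2}=\Big(\frac18+\gamma^2+13\Big)R.\qquad\square$$

### B.2 Other transfer functions

Table 1 of Sho and Ito also lists the rate $O(n^{4/3}/T^{1/3})$ for general transfer functions, with no accompanying theorem or regularity assumption in the submitted version. We prove a better rate under an explicit smoothness assumption, using the multilevel estimator of Blanchet & Glynn (2015).

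**Proposition 5.** *Suppose that $\rho^{-1}$ extends to a function $h\in C^2[-1,1]$. Then a $1$-local algorithm has expected error $O_\rho(\min\{1,n^{3/2}/\sqrt T\})$, and hence $O_\rho(n/T^{1/3})$.*

*Proof.* Draw $\ell\ge1$ with probability $2\cdot3^{-\ell}$ and read $2^\ell$ responses, so that $\mathbb E[N]=4$. Let $A$ and $B$ be the means of the two halves. Return

$$Z=h(o_1)+\frac{3^\ell}2V_\ell,\qquad V_\ell=h\Big(\frac{A+B}2\Big)-\frac{h(A)+h(B)}2 .$$

We have $|V_\ell|\le\|h''\|_\infty(A-B)^2/8$. For fixed $\ell$, the difference $A-B$ is an average of $2^{\ell-1}$ independent, bounded, centered variables, so its fourth moment is $O(4^{-\ell})$. Thus $\mathbb E[Z^2]=O_\rho\big(1+\sum_\ell(3/4)^\ell\big)=O_\rho(1)$.

Let $e_\ell$ be the expectation of $h$ at the mean of $2^\ell$ responses. By the law of large numbers,

$$\mathbb E[Z]=e_0+\sum_{\ell\ge1}(e_\ell-e_{\ell-1})=\lim_{\ell\to\infty}e_\ell=h(\rho(\theta))=\theta .$$

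Proposition 2 and $E_T\le1$ give the first bound. The second follows from $\min\{1,x\}\le x^{2/3}$. □
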